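\documentclass{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Influence in Classification without the Dummy Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor sees the decisions of a binary classifier on part of its domain. Which ways of scoring its $n$ features can be justified? For features with finitely many states, Datta, Datta, Procaccia and Zick (2015) proved that the dummy, symmetry and disjoint union axioms leave only one: count the oppositely labeled pairs that differ in a single feature. We remove both the dummy axiom and the finiteness assumption. For any mixture of discrete and continuous features, the measures that satisfy state symmetry and disjoint union, and are bounded on one side, are exactly the linear combinations of $2^n-1$ explicit set influences. We assume neither continuity nor countable additivity. It follows that for a nonnegative measure, one instance of the dummy axiom per feature forces the original formula. It also follows that efficiency, with the dummy axiom on complete datasets, forces a Shapley value, which registers influence even when no two observed points differ in a single feature.
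\end{abstract}

\section{Introduction}
An auditor who must decide whether a lender's decisions depend on gender rarely has the lender's code. She has a record of applicants and outcomes, and must turn it into a score for each feature. Many formulas are available, and the lender can dispute whichever one she picks. It is therefore useful to know which formulas are compatible with principles that both parties accept.

\citet{DDPZ} gave an answer for features with finitely many states. Let $W$ and $L$ be the sets of accepted and rejected profiles. Their main theorem (Theorem 2.8 of that paper) concerns three axioms: dummy, symmetry and disjoint union. It says that under these axioms the influence of feature $i$ is proportional to the number of pairs in $W\times L$ that differ only in feature $i$. We denote this number, suitably normalized, by $\chi_i$.

The theorem has two limitations. First, a sparse dataset may contain no such pair, and then every feature scores zero. Datta et al.\ leave open the problem of accommodating ``non-immediate'' influence. Second, the proof decomposes a dataset into finitely many points, which is impossible when a feature is continuous. They remark that small changes would cover that case. We will see that the direct analogue of their theorem is false, and that discretization does not repair it, even for nonnegative measures.

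This leads to our question: {\em on an arbitrary mixture of discrete and continuous features, what are all the influence measures that satisfy symmetry and disjoint union?}

\paragraph{Our Contribution:}
For a set $T$ of features, let $\chi_T(W,L)$ be twice the probability that a random profile lies in $W$ and moves into $L$ when the features in $T$ are redrawn. Our main result, Theorem~\ref{thm:main}, states that a measure satisfies state symmetry and disjoint union, and is bounded on one side, if and only if
\[
\phi_i=\sum_{T\neq\emptyset}\alpha_i(T)\,\chi_T
\]
for some constants $\alpha_i(T)$. The bound is automatic in the finite setting, and cannot be omitted in the continuous one. The dummy axiom removes every term but $T=\{i\}$, which recovers the characterization of Datta et al. For nonnegative measures, a single instance of that axiom has the same effect, with no regularity assumption (Corollary~\ref{cor:chi}). The main step of the proof shows that the axioms force continuity: a small region can have only a small effect on influence.

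If the dummy axiom is imposed only on complete datasets, we obtain the combinations of the marginal contributions $\chi_{T\cup\{i\}}-\chi_T$. Section~\ref{sec:linear} shows that the natural members of this family rank the features of a linear classifier by absolute weight. Section~\ref{sec:ext} addresses non-immediate influence. Efficiency singles out the Shapley value of the game $T\mapsto\chi_T$, and other members of the family can be estimated to a given additive error from a sample whose size does not depend on the number of features. That section also treats arbitrary independent priors.

\subsection{Related Work}
The closest work is that of \citet{DDPZ}, whose axioms we use, and its extension by \citet{DSC} to features partitioned into dependent groups. Both characterizations use finite state sets and the full dummy axiom, and both yield counts of pairs that differ in one feature. \citet{SSZ} handle sparse data by changing the question: they explain the label of one point of $\R^n$, under different axioms that include continuity. \citet{HJBD} characterize the influence of variables on fully specified Boolean functions, and study values of games derived from such functions. \citet{GZ} characterize total Sobol' indices of fully specified real functions, assuming continuity and a rule for integrating over a variable.

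The quantities in our theorem are familiar on complete datasets. There $\chi_T$ is twice the unnormalized total sensitivity index of \citet{Sobol}, and is a set influence of the kind used by \citet{DSZ}. Its Shapley value is twice the Shapley effect of \citet{ABOwen}, studied for binary outputs by \citet{ICI}. Those applications of the Shapley value first choose a game, and then appeal to axioms for games \citep{Shapley,Weber}. Here the game itself, and linearity in it, follow from axioms on partially observed data.

Our continuity argument draws on the solution of the Ruziewicz problem, where a spectral gap forces an invariant finitely additive probability to be Lebesgue measure \citep{Margulis,Sullivan,Rosenblatt}; see \citet{Slutsky} for the Borel version. As in the work of \citet{GMP}, we use expansion off a null set and the axiom of choice on it. Those uniqueness theorems do not apply directly: for fixed $L$, the function $\phi_i(\cdot,L)$ is not invariant, and is defined only on sets disjoint from $L$. We overcome this with the mixed-norm inequality of \citet{Littlewood}. The finite part of our proof is the usual dimension count for products of Hamming schemes \citep{Delsarte}.

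\section{Axiomatic Characterization}\label{sec:char}
Let $N=\{1,\dots,n\}$ be the set of features. Feature $j$ is either {\em discrete}, with state set $A_j=\{1,\dots,q_j\}$ and $q_j\ge2$, or {\em continuous}, with $A_j=[0,1)$. In both cases $\mu_j$ is the uniform distribution on $A_j$. Let $A=\prod_jA_j$, and let $\mu$ be the completed product measure.

A {\em dataset} is a pair $(W,L)$ of disjoint measurable subsets of $A$, the winning and the losing profiles. All other profiles are unobserved, and the dataset is {\em complete} if $W\cup L=A$. An {\em influence measure} assigns a real number $\phi_i(W,L)$ to each feature and each dataset.

A {\em relabeling} of feature $j$ is a Borel bijection of $A_j$ that preserves $\mu_j$. It acts on $A$ through coordinate $j$. For a discrete feature, every permutation of the states is a relabeling.

\begin{definition}
A measure $\phi$ satisfies {\em state symmetry} (SS) if $\phi_i(\tau W,\tau L)=\phi_i(W,L)$ for every $i$ and every relabeling $\tau$ of any feature. It satisfies {\em feature symmetry} (FS) if $\phi_{\sigma(i)}(\sigma W,\sigma L)=\phi_i(W,L)$ for every permutation $\sigma$ of the coordinates with $A_{\sigma(j)}=A_j$ for all $j$.
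\end{definition}

\begin{definition}
A measure $\phi$ satisfies {\em disjoint union} (DU) if, for all pairwise disjoint measurable sets $X,Y,Y'$,
\begin{align*}
\phi_i(X,Y\cup Y')&=\phi_i(X,Y)+\phi_i(X,Y'),\\
\phi_i(Y\cup Y',X)&=\phi_i(Y,X)+\phi_i(Y',X).
\end{align*}
\end{definition}

An {\em $i$-line} is a set obtained by fixing all coordinates but the $i$-th. Feature $i$ is a {\em dummy} in $(W,L)$ if no $i$-line meets both $W$ and $L$.

\begin{definition}
A measure $\phi$ satisfies the {\em dummy} axiom (D) if $\phi_i(W,L)=0$ whenever $i$ is a dummy in $(W,L)$. It satisfies the {\em weak dummy} axiom (WD) if this holds for complete datasets.
\end{definition}

Axiom (WD) concerns features that the classifier ignores. Axiom (D), which is the one in \citep{DDPZ}, also covers features that the classifier uses but for which no witnessing pair was observed. We need one further condition. It holds for every nonnegative measure, and for every measure when $A$ is finite.

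\begin{definition}
A measure $\phi$ satisfies (B) if each $\phi_i$ is bounded below or bounded above.
\end{definition}

For $T\subseteq N$, let $E_T$ be the operator on $L^2(\mu)$ that averages over the coordinates in $T$. These operators are orthogonal projections, they commute with relabelings, and $E_SE_T=E_{S\cup T}$. The {\em set influence} of $T$ is
\begin{equation}\label{eq:chi}
\chi_T(W,L)=2\langle\one_W,E_T\one_L\rangle=2\Pr\big[\vec a\in W,\ (\vec a_{-T},\vec b_T)\in L\big],
\end{equation}
where $\vec a,\vec b$ are drawn independently from $\mu$. Each $\chi_T$ is bounded and satisfies (SS) and (DU). We have $\chi_\emptyset=0$ and $\chi_N=2\mu(W)\mu(L)$. We write $\chi_i$ for $\chi_{\{i\}}$; the measure $\chi=(\chi_i)_{i\in N}$ also satisfies (D) and (FS). When $A$ is finite, the count used by Datta et al.\ is $q_i|A|\chi_i$.

We first show that the finite argument does not carry over to continuous features.

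\begin{proposition}\label{prop:neg}
Let $A=[0,1)^n$.
\begin{enumerate}[(a)]
\item Some measure satisfying (D), (SS), (FS) and (DU) is not a multiple of $\chi$.
\item Some bounded nonnegative measure that is not a multiple of $\chi$ satisfies (D), (FS) and (DU), and is invariant under all relabelings that cut $[0,1)$ into finitely many equal intervals and permute them by translations.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), take $\phi_i=h\circ\chi_i$, where $h:\R\to\R$ is additive but not linear. The function $\chi_i$ takes every value in $[0,\frac12]$, and $h$ is not linear on this interval.

For (b), let $G_k=\{0,\frac1{k!},\dots,\frac{k!-1}{k!}\}^n$. Compute $\chi_i(W\cap G_k,L\cap G_k)$ in the finite space $G_k$, and let $\phi_i(W,L)$ be the limit along a fixed nonprincipal ultrafilter. Each instance of the required identities holds for all large $k$, so it holds in the limit. Now let $W$ and $L$ be the rational points with $a_i<\frac12$ and $a_i\ge\frac12$ respectively. Then $\phi_i(W,L)=\frac12$, whereas $\chi_i(W,L)=0$.
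\end{proof}

A proof must therefore use relabelings that no discretization sees. We begin with what discretization does give. In the lemmas, $f$ denotes a real function on datasets, such as a single $\phi_i$.

Let $R_j=\{1\}$ if $j$ is discrete and $R_j=[0,\frac12)$ if $j$ is continuous. For $S\subseteq N$, let $\U_S$ be the complete dataset in which $\vec a$ wins if and only if $a_j\in R_j$ for all $j\in S$.

\begin{lemma}\label{lem:indep}
Let $N'\subseteq N$. If $\sum_{\emptyset\ne T\subseteq N'}\alpha(T)\chi_T(\U_S)=0$ for all $S\subseteq N'$, then all the $\alpha(T)$ are zero.
\end{lemma}
\begin{proof}
Put $\eta_j=\mu_j(R_j)\in(0,1)$ and $\eta_S=\prod_{j\in S}\eta_j$. By \eqref{eq:chi}, $\chi_T(\U_S)=2\eta_S(1-\eta_{S\cap T})$. Setting $\alpha(\emptyset)=-\sum_{T\ne\emptyset}\alpha(T)$, we get $\sum_{T\subseteq N'}\alpha(T)\eta_{S\cap T}=0$ for all $S\subseteq N'$. The matrix $(\eta_{S\cap T})$ is the tensor product of the invertible matrices $\left(\begin{smallmatrix}1&1\\1&\eta_j\end{smallmatrix}\right)$, $j\in N'$, so $\alpha=0$.
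\end{proof}

For $k\ge1$, the {\em $k$-grid} cuts each continuous feature into $2^k$ equal half-open intervals, and each discrete feature into its states. A {\em cell} is a product of such pieces. A {\em grid dataset} is one in which $W$ and $L$ are unions of cells of some $k$-grid.

\begin{lemma}\label{lem:grid}
If $f$ satisfies (SS) and (DU), there are unique constants $\alpha(T)$ such that $f=\sum_{T\ne\emptyset}\alpha(T)\chi_T$ on all grid datasets.
\end{lemma}
\begin{proof}
Fix $k$. Consider the vector space of functions on $k$-grid datasets that satisfy (DU) and are invariant under permuting the pieces of each feature. Such a function is determined by its values on ordered pairs of distinct cells. By invariance, each of these values depends only on the nonempty set of coordinates in which the two cells differ. The space thus has dimension at most $2^n-1$, and by Lemma~\ref{lem:indep} the $\chi_T$ with $T\neq\emptyset$ form a basis. By the same lemma, the coefficients of $f$ are determined by the numbers $f(\U_S)$, so they do not depend on $k$.
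\end{proof}

The next four lemmas take us from grid datasets to all datasets. In them we assume that at least one feature is continuous.

\begin{lemma}\label{lem:bounded}
If $f$ satisfies (SS) and (DU) and is bounded on one side, then $f$ is bounded.
\end{lemma}
\begin{proof}
We may assume that feature $1$ is continuous and that $f\ge-M$. For $W'\subseteq W$ and $L'\subseteq L$, (DU) gives
\begin{equation}\label{eq:split}
f(W,L)=f(W',L')+f(W\setminus W',L)+f(W',L\setminus L'),
\end{equation}
and hence $f(W',L')\le f(W,L)+2M$.

For a dyadic interval $I$, let $X_I=\{\vec a:a_1\in I\}$. Call $I$ {\em bad} if $f$ is unbounded on the datasets contained in $X_I$. If $I$ has halves $J$ and $J'$, we can expand $f(W,L)$ into four terms by intersecting $W$ and $L$ with $X_J$ and $X_{J'}$. The two cross terms are at most $f(X_J,X_{J'})+2M$ and $f(X_{J'},X_J)+2M$. So if $I$ is bad then one of its halves is bad, and by (SS) both are.

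Suppose that $[0,1)$ is bad. Then so is $I_k=[2^{-k},2^{1-k})$ for each $k\ge1$, and we can choose $(W_k,L_k)$ in $X_{I_k}$ with $f(W_k,L_k)\ge k$. The value of $f$ on the dataset $(\bigcup_kW_k,\bigcup_kL_k)$ is then at least $k-2M$ for every $k$, a contradiction.
\end{proof}

The following lemma adapts Littlewood's inequality to functions defined only on disjoint pairs.

\begin{lemma}\label{lem:little}
Suppose that $f$ satisfies (DU) and $|f|\le M$. If $(W_1,L_1),\dots,(W_K,L_K)$ are datasets and the $W_k$ are pairwise disjoint, then $\sum_k|f(W_k,L_k)|\le28M\sqrt K$.
\end{lemma}
\begin{proof}
Let $P$ be the finite partition of $A$ generated by these $2K$ sets. For $x,y\in\{-1,0,1\}^P$, put $\beta(x,y)=\sum_{c\ne c'}f(c,c')x_cy_{c'}$. If $x$ and $y$ have disjoint supports, then $\beta(x,y)$ is a signed sum of four values of $f$, so $|\beta(x,y)|\le4M$. In general, for a uniformly random $X\subseteq P$,
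\[
|\beta(x,y)|=4\,\big|\E\,\beta(x\one_X,\,y\one_{P\setminus X})\big|\le16M .
\]
Let $b_{kc}=\beta(\one_{W_k},\one_c)$, so that $f(W_k,L_k)=\sum_{c\subseteq L_k}b_{kc}$. For independent uniform signs $\eps_k$, Khintchine's inequality states that $(\sum_kz_k^2)^{1/2}\le\sqrt3\,\E|\sum_k\eps_kz_k|$ for all real $z_k$. Together with Cauchy--Schwarz, it gives
\[
\sum_k|f(W_k,L_k)|\le\sum_c\sum_k|b_{kc}|\le\sqrt{3K}\;\E\sum_c\Big|\sum_k\eps_kb_{kc}\Big|.
\]
The sum inside the expectation equals $\beta(x,y)$ for $x=\sum_k\eps_k\one_{W_k}$ and a suitable sign vector $y$. It is thus at most $16M$, and $16\sqrt3<28$.
\end{proof}

If a set $W$ had $K$ disjoint relabeled copies, Lemma~\ref{lem:little} and (SS) would give $|f(W,L)|\le28M/\sqrt K$. A small set need not have even two: in $[0,1)^2$, the union of a horizontal and a vertical line meets all its copies. We show that disjoint copies exist after a random deletion that is unlikely to remove any given point. Let $Q$ be the product of the $q_j$ over the discrete features, with $Q=1$ if there are none.

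\begin{lemma}\label{lem:copies}
Let $d\ge K\ge2$ be integers and let $\mu(W)\le1/(Qd)$. There are compositions of relabelings $g_1,\dots,g_d$, and measurable sets $V_I\subseteq W$ indexed by the $K$-element sets $I\subseteq\{1,\dots,d\}$, such that:
\begin{enumerate}[(i)]
\item for each $I$, the sets $g_r(W\setminus V_I)$, $r\in I$, are pairwise disjoint;
\item for every $\vec a\in W$ and uniformly random $I$, $\Pr[\vec a\in V_I]\le10K^2/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em The relabelings.} Let $F$ be the free group on $g_1,\dots,g_d$. It acts by left shifts on $\{-1,1\}^F$, preserving the uniform product measure. Each element other than the identity has infinite order, so its fixed points form a null set. The points with trivial stabilizer therefore form an invariant Borel set $Y$ of full measure. Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism \citep[Theorem 17.41]{Kechris}, so we may identify $Y$ with $[0,1)$. Let $C$ be the set of continuous features. We let $F$ act in this way on all coordinates in $C$ simultaneously, and trivially on the others. Every point of $A$ then has trivial stabilizer.

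{\em Expansion.} We recall a standard form of the spectral gap of $F$ \citep{Kesten,Haagerup}. Let $\lambda$ be the left regular representation on $\ell^2(F)$. Let $P_r$ and $P_r'$ project onto the reduced words beginning with $g_r$ and $g_r^{-1}$ respectively. Then
\[
\lambda(g_r)=P_r\lambda(g_r)(\mathrm{Id}-P_r')+\lambda(g_r)P_r'.
\]
As $r$ varies, the first summands are contractions with orthogonal ranges, and so are the adjoints of the second summands. Hence $\|\sum_r\lambda(g_r)\|\le2\sqrt d$.

The products of coordinates over nonempty finite subsets of $F\times C$ form an orthonormal basis of the mean-zero functions in $L^2(Y^C)$. The group $F$ permutes this basis, with trivial stabilizers because $F$ is torsion-free. The mean-zero space is thus an orthogonal sum of copies of $\lambda$, and the same norm bound holds on it.

Let $X\subseteq W$ be measurable. The function $E_C\one_X$ is $F$-invariant, has mean $\mu(X)$, and lies between $0$ and $Q\mu(X)\le1/d$. The function $\one_X-E_C\one_X$ has mean zero for each value of the discrete coordinates. Therefore
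\begin{equation}\label{eq:expand}
\sum_{r,s}\mu(g_rX\cap g_sX)=\Big\|\sum_r\one_{g_rX}\Big\|^2\le d^2\|E_C\one_X\|^2+4d\mu(X)\le5d\mu(X).
\end{equation}

{\em A ranking of $W$.} Given $\rho:W\to\R$, call an ordered pair $(r,s)$ with $r\ne s$ a {\em conflict} of $\vec a\in W$ if $g_s^{-1}g_r\vec a\in W$ and $\rho(g_s^{-1}g_r\vec a)\ge\rho(\vec a)$. We construct a measurable $\rho$ for which every point has at most $10d$ conflicts.

Let $\deg_X(\vec a)$ count the pairs $r\ne s$ with $g_s^{-1}g_r\vec a\in X$. By \eqref{eq:expand}, $\int_X\deg_X\,d\mu\le5d\mu(X)$ for measurable $X\subseteq W$. Put $X_0=W$ and
\[
X_{k+1}=\{\vec a\in X_k:\deg_{X_k}(\vec a)>10d\}.
\]
Markov's inequality gives $\mu(X_{k+1})\le\mu(X_k)/2$, so $Z=\bigcap_kX_k$ is null. On $X_k\setminus X_{k+1}$, set $\rho=-1/(k+1)$. Next choose a representative of each $F$-orbit. Each $\vec a\in Z$ is uniquely of the form $\gamma\vec z$, with $\gamma\in F$ and $\vec z$ a representative. Set $\rho(\vec a)=1/(1+|\gamma|)$, where $|\gamma|$ is the length of the reduced word. As $Z$ is null and $\mu$ is complete, $\rho$ is measurable.

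If $\vec a\in X_k\setminus X_{k+1}$, the points of rank at least $\rho(\vec a)$ are those of $X_k$, so $\vec a$ has at most $10d$ conflicts. If $\vec a=\gamma\vec z\in Z$, a conflict requires $|g_s^{-1}g_r\gamma|\le|\gamma|$. Then $\gamma$ must begin with $g_r^{-1}$, which determines $r$, so $\vec a$ has fewer than $d$ conflicts.

{\em The deletion.} Let $V_I$ be the set of points of $W$ with a conflict in $I\times I$. A given pair lies in $I\times I$ with probability at most $K^2/d^2$, which proves (ii). For (i), suppose that $g_r\vec a=g_s\vec b$ for distinct $r,s\in I$ and $\vec a,\vec b\in W\setminus V_I$. We may assume that $\rho(\vec b)\ge\rho(\vec a)$. Then $(r,s)$ is a conflict of $\vec a$, so $\vec a\in V_I$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cont}
Suppose that $f$ satisfies (SS) and (DU) and $|f|\le M$. If $d\ge K\ge2$ are integers and $\min\{\mu(W),\mu(L)\}\le1/(Qd)$, then
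\[
|f(W,L)|\le M\Big(\frac{28}{\sqrt K}+\frac{10K^2}{d}\Big).
\]
In particular, $f(W,L)\to0$ uniformly as $\min\{\mu(W),\mu(L)\}\to0$.
\end{lemma}
\begin{proof}
Exchanging the arguments of $f$ if necessary, assume that $\mu(W)\le1/(Qd)$, and apply Lemma~\ref{lem:copies}. For each $I$, the $K$ datasets $(g_r(W\setminus V_I),g_rL)$, $r\in I$, have disjoint winning sets, and by (SS) they all have value $f(W\setminus V_I,L)$. Lemma~\ref{lem:little} gives $|f(W\setminus V_I,L)|\le28M/\sqrt K$.

Let $c$ range over the finite partition of $W$ generated by the sets $V_I$. By (DU),
\[
\E_I f(V_I,L)=\sum_c\Pr[c\subseteq V_I]\,f(c,L).
\]
Again by (DU), the positive values $f(c,L)$ sum to at most $M$, and the negative ones to at least $-M$. Hence $|\E_If(V_I,L)|\le10MK^2/d$. It remains to average the identity $f(W,L)=f(W\setminus V_I,L)+f(V_I,L)$ over $I$.
\end{proof}

We can now prove the main theorem. It holds for any mixture of discrete and continuous features.

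\begin{theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item An influence measure $\phi$ satisfies (SS), (DU) and (B) if and only if there are constants $\alpha_i(T)$ such that, on every dataset,
\begin{equation}\label{eq:all}
\phi_i=\sum_{\emptyset\ne T\subseteq N}\alpha_i(T)\,\chi_T .
\end{equation}
The constants are unique, and are determined by the values $\phi_i(\U_S)$.
\item Such a measure satisfies (WD) if and only if there are constants $p_i(T)$ with
\begin{equation}\label{eq:marg}
\phi_i=\sum_{T\subseteq N\setminus\{i\}}p_i(T)\,\big(\chi_{T\cup\{i\}}-\chi_T\big).
\end{equation}
\item Such a measure satisfies (D) if and only if $\phi_i=C_i\chi_i$ for constants $C_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every measure of the form \eqref{eq:all} satisfies the axioms, and the last assertion follows from Lemma~\ref{lem:indep}. Conversely, take the constants given by Lemma~\ref{lem:grid} and put $f=\phi_i-\sum_T\alpha_i(T)\chi_T$. This function satisfies (SS) and (DU) and vanishes on grid datasets. If all features are discrete, we are done. Otherwise $f$ is bounded by Lemma~\ref{lem:bounded}.

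Let $(W,L)$ be any dataset. The unions of grid cells form an algebra that generates the Borel sets. So there are such unions $W_k,L_k$ with $\mu(W\triangle W_k)\to0$ and $\mu(L\triangle L_k)\to0$. Replacing $L_k$ by $L_k\setminus W_k$ makes them disjoint and preserves these limits. Now apply \eqref{eq:split} to both $(W,L)$ and $(W_k,L_k)$, with $W'=W\cap W_k$ and $L'=L\cap L_k$. Since $f(W_k,L_k)=0$, subtraction gives
\begin{align*}
f(W,L)={}&f(W\setminus W_k,L)+f(W',L\setminus L_k)\\
&-f(W_k\setminus W,L_k)-f(W',L_k\setminus L).
\end{align*}
All four terms tend to zero by Lemma~\ref{lem:cont}, so $f(W,L)=0$.

(b) If $W$ or $L$ is a union of $i$-lines, its indicator is fixed by $E_{\{i\}}$, and so
\begin{equation}\label{eq:lines}
\chi_{T\cup\{i\}}(W,L)=\chi_T(W,L)\quad\text{for all }T.
\end{equation}
This applies to every complete dataset in which $i$ is a dummy, so \eqref{eq:marg} implies (WD). Conversely, $i$ is a dummy in $\U_S$ for each $S\subseteq N\setminus\{i\}$. By (WD) and \eqref{eq:lines},
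\[
\sum_{\emptyset\ne T\subseteq N\setminus\{i\}}\big(\alpha_i(T)+\alpha_i(T\cup\{i\})\big)\chi_T(\U_S)=0 .
\]
Lemma~\ref{lem:indep} gives $\alpha_i(T)=-\alpha_i(T\cup\{i\})$ for these $T$. This is \eqref{eq:marg} with $p_i(T)=\alpha_i(T\cup\{i\})$.

(c) We have seen that $\chi$ satisfies (D). For the converse, let $S$ be maximal under inclusion with $\alpha_i(S)\ne0$, if there is such a set. Let $c=\prod_jR_j$, and let $c'$ be a cell of the $1$-grid that differs from $c$ exactly in the coordinates of $S$. Then $\chi_T(c,c')$ is positive if $T\supseteq S$ and zero otherwise, so $\phi_i(c,c')=\alpha_i(S)\chi_S(c,c')\ne0$. If $S\ne\{i\}$, then $i$ is a dummy in $(c,c')$, contradicting (D). Thus $\{i\}$ is the only possible maximal set, and all other coefficients vanish.
\end{proof}

For finite $A$, part (c) recovers the formula of Datta et al., and (FS) adds that $C_i=C_j$ whenever $A_i=A_j$. Comparing the constants of features with different numbers of states requires a convention relating different state sets: both $\chi_i$ and the raw count $q_i|A|\chi_i$ satisfy all the axioms above. Section~\ref{sec:priors} gives one such convention.

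Very little of (D) is needed to reach $\chi$.

\begin{corollary}\label{cor:chi}
Let $\phi$ satisfy (SS) and (DU), and let $i\in N$. Each of the following conditions implies that $\phi_i$ is a multiple of $\chi_i$.
\begin{enumerate}[(a)]
\item $\phi_i$ is nonnegative and vanishes on the single dataset $\U_{N\setminus\{i\}}$.
\item $A$ is finite, and $\phi_i$ vanishes whenever $i$ is a dummy and at most two profiles are unobserved.
\end{enumerate}
For $n\ge2$, ``two'' cannot be replaced by ``one'' in (b).
\end{corollary}
\begin{proof}
Under (a), $\phi_i$ has the form \eqref{eq:all}, and by \eqref{eq:split} it is monotone in both arguments. Take $c,c'$ as in the proof of Theorem~\ref{thm:main}(c). If $S\ne\{i\}$, then $c$ is winning and $c'$ is losing in $\U_{N\setminus\{i\}}$. Hence $\phi_i(c,c')=0$, which is all that proof requires.

Under (b), let $\vec a,\vec b$ lie on different $i$-lines. Let $W$ be the line of $\vec a$ and let $L=A\setminus W$. Put $W'=W\setminus\{\vec a\}$ and $L'=L\setminus\{\vec b\}$. Then
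\[
\phi_i(\{\vec a\},\{\vec b\})=\phi_i(W,L)-\phi_i(W',L)-\phi_i(W,L')+\phi_i(W',L')=0.
\]
By (DU), $\phi_i$ satisfies (D), and Theorem~\ref{thm:main}(c) applies.

Finally, if $i$ is a dummy and at most one profile is unobserved, then $W$ or $L$ is a union of $i$-lines. By \eqref{eq:lines}, every measure of the form \eqref{eq:marg} vanishes there.
\end{proof}

Part (a) identifies the price of non-immediate influence. Under (SS), (DU) and (WD), any $\phi_i$ that is not a multiple of $\chi_i$ must be negative on some dataset. Negative values can, however, be confined to incomplete datasets. On a complete dataset with classifier $v=\one_W$,
\begin{equation}\label{eq:complete}
\chi_T=2\big(\mu(W)-\|E_Tv\|^2\big).
\end{equation}
This is nondecreasing in $T$, so \eqref{eq:marg} is nonnegative there whenever all $p_i(T)\ge0$.

\section{Case Study: Ranking the Features of Linear Classifiers}\label{sec:linear}
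Theorem 3.1 of \citet{DDPZ} states that $\chi$ orders the features of a linear classifier by absolute weight. We show that this property extends to the larger family. For Boolean inputs, a related inequality appears in \citep[Theorem 1]{HJBD}.

\begin{theorem}\label{thm:linear}
Let $\phi$ be given by \eqref{eq:marg} with $p_i(T)=p_{|T|}\ge0$ and $p_0>0$. Consider the complete dataset on $[0,1)^n$ with $W=\{\vec x:\vec w\cdot\vec x\ge\theta\}$, where all weights are nonzero and $0<\mu(W)<1$. Then $\phi_i\ge\phi_j$ if and only if $|w_i|\ge|w_j|$.
\end{theorem}
\begin{proof}
Reflecting coordinates does not change any $\chi_T$, so assume that all weights are positive. Equal weights give equal influence by symmetry. It thus suffices to show that $w_i>w_j$ implies $\phi_i>\phi_j$. By \eqref{eq:marg} and \eqref{eq:complete},
\[
\phi_i-\phi_j=2\sum_{T\subseteq N\setminus\{i,j\}}(p_{|T|}+p_{|T|+1})\big(\|E_{T\cup\{j\}}v\|^2-\|E_{T\cup\{i\}}v\|^2\big).
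\]
Fix $T$ and the coordinates outside $T\cup\{i,j\}$. Then $E_Tv=\Phi(w_ix_i+w_jx_j)$ for a nondecreasing function $\Phi$. Averaging over feature $j$, or over feature $i$, gives the continuous nondecreasing functions
\[
u(x)=\int_0^1\Phi(w_ix+w_jy)\,dy,\qquad \tilde u(x)=\int_0^1\Phi(w_iy+w_jx)\,dy.
\]
Let $D(z)=\int_z^1(u-\tilde u)$. The contribution of the square $x,y>z$ cancels by antisymmetry, so
\[
D(z)=\int_z^1\!\int_0^z\big[\Phi(w_ix+w_jy)-\Phi(w_iy+w_jx)\big]\,dy\,dx\ge0 .
\]
Since $D(0)=D(1)=0$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^1(u^2-\tilde u^2)=\int_0^1D\,d(u+\tilde u)\ge0.
\end{equation}
Integrating over the fixed coordinates shows that each term of the sum is nonnegative.

For $T=\emptyset$, $\Phi$ is the indicator of $[\theta',\infty)$, where $\theta'=\theta-\sum_{k\ne i,j}w_kx_k$. As $0<\theta<\sum_kw_k$, the point $z=\theta'/(w_i+w_j)$ lies in $(0,1)$ with positive probability. In that case $D(z)>0$, since the integrand is $1$ near $(z+\eps,z-\eps)$ for small $\eps>0$. Moreover $u$ has slope $w_i/w_j$ near $z$. Hence \eqref{eq:parts} is strict, and the term $T=\emptyset$ is positive.
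\end{proof}

\section{Extensions of the Characterization}\label{sec:ext}
\subsection{Efficient Influence}
We say that $\phi$ satisfies {\em efficiency} (E) if $\sum_i\phi_i(W,L)=2\mu(W)\mu(L)$ on complete datasets. In words, the features share the probability that two random profiles receive different labels.

\begin{theorem}\label{thm:shapley}
Suppose that all features have the same state set. The unique measure satisfying (SS), (FS), (DU), (B), (WD) and (E) is
\[
\psi_i=\sum_{T\subseteq N\setminus\{i\}}\frac{|T|!\,(n-1-|T|)!}{n!}\big(\chi_{T\cup\{i\}}-\chi_T\big).
\]
It satisfies $\sum_i\psi_i(W,L)=2\mu(W)\mu(L)$ on every dataset, complete or not.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} reduces the claim to the classical computation of \citet{Weber}. By uniqueness of the coefficients, a measure of the form \eqref{eq:marg} satisfies (FS) if and only if $p_i(T)=p_{|T|}$ for some $p_0,\dots,p_{n-1}$. For $|T|=k\ge1$, the coefficient of $\chi_T$ in $\sum_i\phi_i$ is then $kp_{k-1}-(n-k)p_k$, where $p_n=0$. By Lemma~\ref{lem:indep}, (E) holds if and only if this coefficient is $1$ for $k=n$ and $0$ for $1\le k<n$. In that case $\sum_i\phi_i=\chi_N$ on all datasets. The unique solution of these equations is $p_k=k!(n-1-k)!/n!$.
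\end{proof}

In particular, when $A$ is finite, $\psi$ gives some feature positive influence as soon as both labels are observed, however far apart the observed profiles are.

\subsection{Sparse Datasets}
Suppose that every feature has $q$ states. Following the multilinear extension of \citet{GOwen}, for $t\in[0,1]$ let $\chi^t$ be the measure \eqref{eq:marg} with $p_i(T)=(1-t)^{|T|}t^{n-1-|T|}$. Then $\chi^1=\chi$ and $\int_0^1\chi^t\,dt=\psi$. By \eqref{eq:chi}, $\chi_i^t=2\langle\one_W,H\one_L\rangle$ for the self-adjoint contraction
\[
H=(E_{\{i\}}-\mathrm{Id})\prod_{j\ne i}\big((1-t)E_{\{j\}}+t\,\mathrm{Id}\big).
\]
Let $h_j=q-1$ if $a_j=b_j$, and $h_j=-1$ otherwise. Writing out the kernel of $H$ gives
\begin{equation}\label{eq:kernel}
\chi_i^t(W,L)=\frac2{|A|^2}\sum_{\vec a\in W}\sum_{\vec b\in L}\kappa(\vec a,\vec b),\qquad
\kappa(\vec a,\vec b)=-h_i\prod_{j\ne i}(1+th_j).
\end{equation}
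Thus $\chi^t$ and $\psi$ can be computed from the observed profiles alone, with polynomially many arithmetic operations.

\begin{proposition}\label{prop:sparse}
Let $(W,L)$ be complete and $0<t\le1$. Then $\chi_i^t(W,L)\ge0$, with equality if and only if $i$ is a dummy. Let $X$ contain each profile independently with probability $m/|A|>0$, and put $Z=(|A|/m)^2\chi_i^t(W\cap X,L\cap X)$. Then $\E Z=\chi_i^t(W,L)$. If $t\le(qn)^{-1/2}$, then
\[
\Var Z\le\frac4m+\frac{11q}{m^2}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:complete}, $\chi_i^t\ge t^{n-1}\chi_i$ on complete datasets. Together with (WD), this gives the first claim.

Let $\xi_{\vec a}=(|A|/m)\one_X(\vec a)-1$. These variables are independent, with mean zero and variance $s\le|A|/m$. We obtain $Z$ from \eqref{eq:kernel} by multiplying each term by $1+\xi_{\vec a}+\xi_{\vec b}+\xi_{\vec a}\xi_{\vec b}$. As $W$ and $L$ are disjoint, this gives the mean, and also
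\[
\Var Z=\frac4{|A|^4}\Big[s\sum_{\vec a\in W}\Big(\sum_{\vec b\in L}\kappa\Big)^2+s\sum_{\vec b\in L}\Big(\sum_{\vec a\in W}\kappa\Big)^2+s^2\sum_{W\times L}\kappa^2\Big].
\]
The first two sums of squares total at most $|A|^3(\|H\one_L\|^2+\|H\one_W\|^2)\le|A|^3$. For uniform $\vec a,\vec b\in A$, the $h_j$ are independent, with mean $0$ and variance $q-1$. The third sum is therefore at most $|A|^2q(1+qt^2)^n\le eq|A|^2$. Finally, $4e<11$.
\end{proof}

By contrast, the probability that $X$ contains two points on one $i$-line is at most $m^2/q^{n-1}$. The measure $\chi_i$ of the sample is thus usually zero until $m$ is exponential in $n$. The gain has a cost: for small $t$, the measure $\chi^t$ gives little weight to interactions among many features. We do not claim a similar variance bound for $\psi$.

\subsection{General Priors}\label{sec:priors}
Fix $n$, and suppose now that $\phi$ is defined on the datasets of every product of $n$ standard Borel probability spaces $(A_j,\mu_j)$. The priors may be nonuniform, and may mix atoms with a continuous part. We define $\chi_T$ by \eqref{eq:chi} as before.

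We say that $\phi$ satisfies {\em state splitting} (SP) if $\phi_i(\pi^{-1}W,\pi^{-1}L)=\phi_i(W,L)$ whenever $\pi$ is a product of measure-preserving Borel maps $\pi_j:A_j'\to A_j$. Recording a feature in more detail than the dataset uses should not change any influence. This axiom includes (SS).

\begin{corollary}
In this setting, $\phi$ satisfies (SP), (DU) and (B) if and only if it has the form \eqref{eq:all}, with constants that do not depend on the state sets or the priors. Among these measures, (FS) and (D) characterize the multiples $C\chi$, with a single constant $C$, while (FS), (WD) and (E) characterize $\psi$.
\end{corollary}
\begin{proof}
Every standard Borel probability space admits a measure-preserving Borel map from $[0,1)$, and every $\chi_T$ satisfies (SP). So a representation \eqref{eq:all} on $[0,1)^n$ holds on every space. Now apply Theorems~\ref{thm:main} and~\ref{thm:shapley} on $[0,1)^n$. The verifications that these formulas satisfy the axioms do not use uniformity of the priors.
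\end{proof}

\section{Conclusions and Future Work}
Under a one-sided bound, state symmetry and disjoint union determine a cooperative game, $T\mapsto\chi_T$, and force influence to be linear in it. The remaining axioms only choose a value for that game. Given the weak dummy axiom, nonnegativity chooses the measure of Datta et al., while feature symmetry and efficiency choose the Shapley value.

The theorem also shows where these axioms stop being useful. A finite sample in a space with a continuous feature is a null set, so every measure of the form \eqref{eq:all} vanishes on it. To score such a sample one must bin the feature, or weaken state symmetry and use the geometry of the states, as \citet{SSZ} do. Our results are limited to two labels and to product priors. We do not know the corresponding classification for dependent priors, or whether continuity remains automatic for measures that are additive in each of three or more classes.

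\end{document}
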